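# ON THE SIZE OF THE PERCEPTRON BOUND FOR A RANDOM SYMMETRIC SYSTEM OF LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $F$ consist of $m$ independent, uniformly distributed unit vectors of $\mathbb R^n$ and their negatives, and let $M$ be the least constant in the perceptron boundedness theorem for $F$. We prove that, with probability tending to one, $\log M$ has the order of $\log n+m\sqrt{\log(em^2/n)/n}+m^3/n^2$ when $\sqrt n\le m\le n/\log^4n$, and the order of $n$ when $m$ is proportional to $n$. For $\sqrt n\log n\le m\le n^{3/4}$ we find its exact asymptotic value.

**1. Introduction.** Take unit vectors $\phi_1,\dots,\phi_m$ in $\mathbb R^n$ and put $F=\{\pm\phi_1,\dots,\pm\phi_m\}$. The inequalities $A\cdot\phi>0$, $\phi\in F$, are insoluble, so the error-correction procedure never stops. Its runs are the *$F$-chains* $A_1,A_2,\dots$, defined by

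$$A_{t+1}=A_t+\psi_t,\qquad \psi_t\in F,\qquad A_t\cdot\psi_t\le0. \tag{1}$$

This describes a perceptron that may be shown any pattern with either label. It is also the greedy rule for balancing a sequence of vectors drawn from $\phi_1,\dots,\phi_m$. By the theorem of Block and Levin [2], the numbers

$$M(F)=\sup\,(\|A_t\|-\|A_1\|),\qquad R(F)=\sup\{\|A_t\|:A_1=0\}$$

are finite. The suprema are over all chains, and thus over all orders of presentation.

We ask how large these numbers are for a *typical* $F$. If the $\phi_i$ are drawn at random and $m=o(n)$, their Gram matrix tends to the identity in norm. For orthonormal vectors $R(F)=\sqrt m$, and one might expect about the same here. We shall find instead that for $m=\lceil n^a\rceil$, with probability tending to one, both $R(F)$ and $M(F)$ are

$$\exp\big(n^{a-1/2+o(1)}\big)\quad\text{if }\tfrac12\le a\le\tfrac34,\qquad\qquad \exp\big(n^{3a-2+o(1)}\big)\quad\text{if }\tfrac34\le a\le1 .$$

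The precise statement is Theorem 1 in §6.

**2. Arbitrary vectors.** For $\sigma=\pm1$ let

$$\pi_{i,\sigma}x=x+(\sigma-\phi_i\cdot x)\phi_i$$

be the projection onto the hyperplane $\phi_i\cdot x=\sigma$. Call a finite composition of these maps a *word*, and let $\Lambda(F)$ be the supremum of the norms of the images of $0$ under words.

If $\sigma\phi_i\cdot A\le0$, then $A+\sigma\phi_i=(1-\theta)A+\theta\pi_{i,\sigma}A$ with $\theta=(1-\sigma\phi_i\cdot A)^{-1}\in(0,1]$. As the maps are affine, each point of a chain is a convex combination of images of $A_1$ under words. Words do not increase distances, so

$$R(F)\le M(F)\le\Lambda(F). \tag{2}$$

The following estimate is a variant of those in [1] and [4]. Its proof uses an intersection of cylinders, as does [1].

LEMMA 1. *Let the $\phi_i$ span a space of dimension $d$, and let $\Delta$ be the least volume of the parallelepiped of a basis chosen from them. Then $\Lambda(F)\le2d/\Delta$.*

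PROOF. For each subspace $U$ spanned by some of the $\phi_i$, define $\Delta_U\le 1$ in the same way, with $\Delta_{\{0\}}=1$. Put $r_U=2\dim U/\Delta_U$. If $\phi_i$ has distance $s>0$ from $U$ and $U'=U+\mathbb R\phi_i$, then $\Delta_{U'}\le s\Delta_U$, whence $r_{U'}\ge(r_U+2)/s$. Let $P_U$ be the orthogonal projection onto $U$, and set

$$f(x)=\max_U\big(\|x-P_Ux\|^2+r_U^2\big).$$

Since $f(x)\ge\|x\|^2$ and $f(0)=(2d/\Delta)^2$, it is enough to show that $f(y)\le f(x)$ for $y=\pi_{i,\sigma}x$.

Let $U$ attain the maximum at $y$. If $\phi_i\in U$, its term is the same at $x$ and at $y$, and we are done. Otherwise write $\phi_i=P_U\phi_i+se$ with $\|e\|=1$. Comparing $U$ with $\{0\}$ and with $U'$ gives $\|P_Uy\|\le r_U$ and $r_{U'}^2\le r_U^2+(e\cdot y)^2$. From $|\phi_i\cdot y|=1$ we get $s|e\cdot y|\le1+r_U\sqrt{1-s^2}$. Together these give $r_{U'}\le(r_U+1)/s$, a contradiction. ∎

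**3. Random vectors.** Block and Levin, who completed an argument of Minsky and Papert [8], obtained no value for $M$. Bounds in terms of the data were given by Amaldi and Hauser [1] and, for greedy selection rules, by Harks [7]. The closest work is that of Czerwiński, Dadush, Ergen, Ghosh, Lasota and Orlikowski [4]. They prove $R(F)\le(2/\rho)^{d-1}$, where $\rho$ is the least nonzero distance from a vector of $F$ to a subspace spanned by others, and they give an example with a lower bound of order $\sqrt d/\rho$.

For $m=o(n)$ random vectors $\rho\to1$, so their upper bound is $2^{(1+o(1))m}$. We shall see that the true value of $\log R(F)$ is $o(m)$, but that $R(F)$ exceeds every power of $n$ as soon as $m\ge\sqrt n\log n$.

From now on $\sqrt n\le m\le n$ and $\phi_i=g_i/\|g_i\|$, where the $g_i$ are independent standard Gaussian vectors. The $\phi_i$ are almost surely linearly independent. "With high probability" means with probability tending to one as $n\to\infty$, with $m=m(n)$. The letters $c,C$ denote positive absolute constants which may change from line to line. We put

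$$\lambda=\log(em^2/n).$$

Write the Gram matrix of the $\phi_i$ as $G=I+E$, so that $E$ has zero diagonal. For sets of indices $S,T$, we let $E_{ST}$ denote the corresponding submatrix, $G_S=I+E_{SS}$, and $P_S$ the orthogonal projection onto the span of the $\phi_i$, $i\in S$. Set

$$\delta_k=\max_{|S|\le k}\|E_{SS}\|,\qquad \delta=\|E\|.$$

With high probability,

$$\|g_i\|=(1+o(1))\sqrt n\ \text{ for all }i,\qquad \delta_k\le C\sqrt{\frac{k\log(em/k)}n}\ \text{ for all }k\le m. \tag{3}$$

This is standard. The singular values of an $n\times k$ Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ [5]. One takes $t=2\sqrt{k\log(em/k)}$, sums over $k$ and over the at most $(em/k)^k$ sets of $k$ columns, and normalizes the columns. In particular, $\delta\le C\sqrt{m/n}$.

**4. The fundamental lemma.** Nothing in this section is random. We attach three more quantities to $E$.

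- $\mu(w)$ is the largest sum of the absolute values of $w$ entries in one row.
- $\beta$ is the largest norm of a matrix $(E_{ij}1_{\{j\in C_i\}})$, where the sets $C_1,\dots,C_m$ are totally ordered by inclusion.
- $\gamma=\delta(\lceil\log_2m\rceil+1)$.

Finally, put $\eta=3\beta+16\gamma^2$.

LEMMA 2. *Suppose $\gamma\le\frac14$. Let $w\le m$ be a positive integer and let $\zeta>0$ satisfy $\zeta^2\ge\sqrt w\,\delta\eta$. If $\kappa=\zeta+\max(\mu(w),\eta)<1$, then*

$$\Lambda(F)\le\frac{2\sqrt w}{\zeta}\,(1-\kappa)^{-\lceil m/w\rceil}.$$

The proof comes at the end of the section. We represent the point $\sum v_i\phi_i$ by $v\in\mathbb R^m$. Then $\pi_{i,\sigma}$ replaces $v_i$ by $\sigma-(Ev)_i$. Its linear part replaces $v_i$ by $-(Ev)_i$, and we call this *updating* $i$. The main point is that updated coordinates are small, however long the sequence of updates.

LEMMA 3. *Suppose $\gamma\le\frac14$, and apply any finite sequence of updates to $v$. The coordinates of the result that were updated at least once form a vector of norm at most $\eta\|v\|$.*

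Truncations like those defining $\beta$ are familiar from the study of cyclic sweeps [9]. To allow repetitions we need a form of the Rademacher–Menshov chaining argument. For a sequence $b(0),b(1),\dots$ in $\mathbb R^m$, put

$$V(s,t)^2=\max\sum_k\|b(t_{k+1})-b(t_k)\|^2,$$

the maximum being over $s=t_0<t_1<\dots<t_p=t$. Note that $V^2$ is superadditive on adjacent intervals.

LEMMA 4. *The vector with coordinates $\max_{s\le\tau\le t}|(E(b(\tau)-b(s)))_i|$ has norm at most $\gamma V(s,t)$.*

PROOF. Fix $V'>V(s,t)$ and let $\omega(\tau)=V(s,\tau)^2/V'^2\in[0,1)$. This function is nondecreasing, and $\|b(\tau')-b(\tau)\|^2\le V'^2|\omega(\tau')-\omega(\tau)|$. Let $\tau_l$ be the earliest time at which $\omega$ lies in the half-open dyadic interval of length $2^{-l}$ containing $\omega(\tau)$. Then $\tau_0=s$, and with $p=\lceil\log_2m\rceil$,

$$b(\tau)-b(s)=\sum_{l<p}\big(b(\tau_{l+1})-b(\tau_l)\big)+\big(b(\tau)-b(\tau_p)\big).$$

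As $\tau$ varies, the $l$th difference takes at most $2^l$ nonzero values, each of norm at most $2^{-l/2}V'$. Bounding a maximum of squares by their sum, we see that it contributes at most $\delta V'$ to the norm in question. The last term contributes at most $\sqrt m\,\delta\,2^{-p/2}V'\le\delta V'$. Now let $V'$ decrease to $V(s,t)$. ∎

PROOF OF LEMMA 3. Take $\|v\|=1$, and let $v=v(0),\dots,v(T)$ be the successive vectors. Write $v(t)=a(t)+b(t)$, where $b(t)$ carries the coordinates updated by time $t$ and $a(t)$ carries the others. Thus $b(0)=0$, and the $a(t)$ are restrictions of $v$ to a decreasing family of sets. If $i$ is updated at time $\tau$, then

$$b_i(\tau)=-(Ea(\tau))_i-(Eb(\tau))_i. \tag{4}$$

Put $J(s,t)^2=\sum_{s<\tau\le t}\|b(\tau)-b(\tau-1)\|^2$, $J=J(0,T)$, and $V=V(0,T)$.

The change in $b_i$ over $(s,t]$ is its jump at the first update of $i$ in that interval, plus the change in the right side of (4) between the first and last such updates. By the definition of $\beta$ and Lemma 4,

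$$\|b(t)-b(s)\|\le J(s,t)+2\beta\|a(t)-a(s)\|+2\gamma V(s,t).$$

The increments of $a$ over a partition have disjoint supports. Minkowski's inequality therefore gives $V\le J+2\beta+2\gamma V$, and so

$$V\le2J+4\beta. \tag{5}$$

Next let $q(x)=x\cdot Gx$. An update is an orthogonal projection in $\mathbb R^n$, so it lowers $q$ by the square of the change in the updated coordinate. Except at the first update of $i$, this change is the jump of $b_i$. At the first update, at time $t_i$ say, (4) shows that the decrease is

$$(b_i(t_i)-v_i)^2=b_i(t_i)^2+\big[q(a(t_i-1))-q(a(t_i))\big]+2v_i(Eb(t_i))_i .$$

Adding over all updates, we obtain

$$J^2=q(a(T))-q(a(T)+b(T))-2\sum_iv_i(Eb(t_i))_i .$$

Since $a(T)$ and $b(T)$ have disjoint supports, the first difference is at most $-2a(T)\cdot Eb(T)\le2\delta V$. The last term is at most $2\gamma V$ by Lemma 4. Hence $J^2\le4\gamma V$, and (5) gives

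$$V\le4\sqrt{\gamma V}+4\beta\le \tfrac12V+8\gamma+4\beta,$$

that is, $V\le16\gamma+8\beta$. Using (4) at the last update of each index, we conclude that $\|b(T)\|\le\beta+\gamma V\le\eta$. ∎

PROOF OF LEMMA 2. Fix a bound on the length of words, so that the maxima below exist. The estimate will not depend on it. Among the images $v$ of $0$ under words using at most $k$ distinct indices, let $X_k$ be the maximum of $\|v\|$ and $Z_k$ the maximum of $1+\|Ev\|_\infty$. Every coordinate of such a $v$ has absolute value at most $Z_k$.

Let $k\ge w$. Take such a word and its longest final segment using at most $k-w$ indices. If that segment is not the whole word, it uses exactly $k-w$ indices, and $v=v'+Qv''$. Here $v'$ is the image of $0$ under the segment, $Q$ is the linear part of the segment, and $v''$ is the image of $0$ under the rest of the word.

On the indices of the segment, $Qv''$ has norm at most $\eta X_k$ by Lemma 3. Elsewhere it agrees with $v''$, and so has at most $w$ nonzero coordinates, each bounded by $Z_k$. In either case, therefore,

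$$X_k\le X_{k-w}+\sqrt w\,Z_k+\eta X_k,\qquad Z_k\le Z_{k-w}+\mu(w)Z_k+\delta\eta X_k .$$

For $Y_k=Z_k+\zeta X_k/\sqrt w$, these inequalities imply $Y_k\le Y_{k-w}+\kappa Y_k$. Since $Y_0=1$ and $\|\sum v_i\phi_i\|\le2\|v\|$, the lemma follows. ∎

**5. Chains that go far.** Let $\mathcal R_S(x)$ be the set of points reachable from $x$ by chains that use only $\pm\phi_i$, $i\in S$. It is bounded and lies in a translate of a lattice, so it is finite; compare the finite-state remark in [2, §6].

DEFINITION. The *reach* of $S$ in the direction $u$ is

$$H_S(u)=\inf_{x\in\mathbb R^n}\ \max_{y\in\mathcal R_S(x)}u\cdot P_Sy .$$

Because of the infimum, this amount can be attained again and again, whatever has happened in between. Clearly $H_S(-u)=H_S(u)$ and $H_\varnothing=0$. Taking $x=0$ shows that $H_S(\phi_j)\le R(F)$.

LEMMA 5. *Let $L\subset S$ and $P_Su=\sum_{i\in S}v_i\phi_i$. Then $H_S\ge0$, and*

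$$H_S(u)\ge H_L(u)+\sum_{i\in S\setminus L}|v_i|\,H_L(\phi_i), \tag{6}$$

$$H_S(u)\ge H_S(u-P_Lu). \tag{7}$$

PROOF. We first show, assuming that $H_L$ is finite, that

$$H_S(u-P_Lu)\ge\sum_{i\in S\setminus L}|v_i|\,H_L(\phi_i). \tag{8}$$

For $i\in S\setminus L$, choose $\psi_i=\pm\phi_i$ with $v_i\phi_i=|v_i|\psi_i$. Put $q_i=\psi_i-P_L\psi_i$ and $z_i=H_L(\phi_i)$. Suppose the current point $x$ has $q_i\cdot x\le z_i$ for some $i$. Steps from $L$ lead to a point $y$ with $\psi_i\cdot P_Ly\le-z_i$. Then $\psi_i\cdot y=q_i\cdot x+\psi_i\cdot P_Ly\le0$, and we add $\psi_i$.

This round adds $q_i$ to $x-P_Lx$, and so raises $\|x-P_Lx\|^2$ by at most $2z_i+1$. The $q_i$ are linearly independent, so some linear functional of $x-P_Lx$ rises by $1$ in every round. As in the perceptron convergence theorem, only finitely many rounds are possible. At the end, $q_i\cdot x>z_i$ for all $i$. Since $(u-P_Lu)\cdot P_Sx=\sum|v_i|\,q_i\cdot x$, this proves (8).

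The case $L=\varnothing$ shows that all reaches are nonnegative, so (8) holds for every $L$. Finally, $u\cdot P_Sy=(u-P_Lu)\cdot P_Sy+u\cdot P_Ly$, and steps from $L$ leave the first term unchanged. Making the two terms large in turn gives $H_S(u)\ge H_S(u-P_Lu)+H_L(u)$. Both (6) and (7) follow. ∎

These inequalities contain no rounding error, although all steps have unit length. Any positive reach will therefore serve to start them.

LEMMA 6. *Let $W$ consist of the first $2\lceil\log^2n\rceil$ indices. With high probability, $H_S(\phi_j)\ge1/(2n)$ for all $S\supset W$ and all $j\notin W$.*

PROOF. Divide $W$ into pairs $\{i,k\}$. Given $\phi_j$, each pair independently has probability at least $c$ that $\phi_i\cdot\phi_j$, $\phi_k\cdot\phi_j$ and $\epsilon=\phi_i\cdot\phi_k$ all lie in $[n^{-1/2},2n^{-1/2}]$. Indeed, when multiplied by $\sqrt n$, these three products converge in law to independent normal variables. So with high probability every $j\notin W$ has such a pair. For that pair, $P_{\{i,k\}}\phi_j=a\phi_i+b\phi_k$ with $a,b\ge1/(2\sqrt n)$.

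For any $x$, let $y$ maximize $a\phi_i\cdot y+b\phi_k\cdot y$ on $\mathcal R_{\{i,k\}}(x)$. Neither $y+\phi_i$ nor $y+\phi_k$ is reachable, so $\phi_i\cdot y$ and $\phi_k\cdot y$ are positive. If both were at most $\epsilon$, the steps $-\phi_k,\ \phi_i,\ \phi_k$ would satisfy (1) and lead to $y+\phi_i$. Thus one of them exceeds $\epsilon$, and $H_{\{i,k\}}(\phi_j)\ge1/(2n)$. Now apply (6). ∎

We use Lemma 5 in two ways. In the first, each vector is driven by those with which it is most correlated.

PROPOSITION 1. *For each $\theta>0$ there is $\xi_0\in(0,1)$ with the following property. If $\lambda\to\infty$ and $m^2\le\xi_0n^{3/2}\lambda^{1/2}$, then with high probability*

$$\log R(F)\ge(1-\theta)\,m\sqrt{\lambda/n}-\log2n .$$

PROOF. Fix a small $\epsilon>0$, put $r=1+\epsilon(1-3\epsilon)$, and fix an integer $B$ with $r^{-B}\le\epsilon$. Let

$$w=\lceil\epsilon\sqrt{n/\lambda}\,\rceil,\qquad D=\lfloor(1-2\epsilon)m/w\rfloor .$$

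We build a tree whose nodes are pairs $(S,j)$ with $W\subset S$ and $j\notin S$. The root has depth $0$. It consists of a fixed $j_1\notin W$ and the set of all other indices.

Consider a node $(S,j)$ of depth $s<D$. Let $j_1,\dots,j_d=j$ be the indices on the path to it, and let $e_1,\dots,e_d$ be the Gram–Schmidt orthonormalization of $\phi_{j_1},\dots,\phi_{j_d}$. List $S\setminus W$ in decreasing order of $g_i\cdot e_d$. Let $T_1,\dots,T_B$ be the first $B$ groups of $w$ consecutive indices, and put

$$S^0=S,\qquad S^b=S\setminus(T_1\cup\dots\cup T_b).$$

There is room for this, since $|S\setminus W|\ge\epsilon m\ge Bw$ for large $n$. The children of the node are the pairs $(S^b,i)$ with $1\le b\le B$ and $i\in T_b$. Such a child has depth $s+b$. Nodes of depth at least $D$ are leaves.

We claim that with high probability, at every node other than a leaf,

$$g_i\cdot e_d\ge(1-\epsilon)\sqrt\lambda\qquad(i\in T_1\cup\dots\cup T_B). \tag{9}$$

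Fix a possible label $(j_1,b_1,\dots,b_{d-1},j_d)$ of a path. Condition on $g_{j_1},\dots,g_{j_d}$ and on all products $g_i\cdot e_l$ with $l<d$. This determines whether the label belongs to a node and, if so, the set $S$. The products $g_i\cdot e_d$, $i\in S$, remain independent standard normal variables. For large $n$, the expected number of $i\in S\setminus W$ satisfying the inequality in (9) is at least

$$\epsilon m\,e^{-(1-\epsilon)\lambda/2}=\epsilon\, e^{\epsilon\lambda/2}\sqrt{n/e}\ge\sqrt n\ge2Bw .$$

By Chernoff's bound, (9) fails for this label with probability at most $e^{-\sqrt n/8}$. There are at most $(2mB)^D$ labels, and $D=O(n^{1/4}\log n)$. This proves the claim.

Next we estimate the coefficients in (6). Write $S'=S^{b-1}$ and $P_{S'}\phi_j=\sum v_i\phi_i$. Then $v=G_{S'}^{-1}E_{S'j}$ differs from $E_{S'j}$ by at most $2\delta^2$ in norm. Let $K=\{j_1,\dots,j_{d-1}\}$. We have $\phi_j=P_K\phi_j+(1-O(\delta^2))e_d$, and the vector

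$$(\phi_i\cdot P_K\phi_j)_{i\in S'}=E_{S'K}G_K^{-1}E_{Kj}$$

also has norm at most $2\delta^2$. By (3) and (9),

$$\sum_{i\in T_b}|v_i|\ge(1-o(1))(1-\epsilon)\,w\sqrt{\lambda/n}-4\sqrt w\,\delta^2\ge\epsilon(1-2\epsilon),$$

if $\xi_0$ is small enough, because $\sqrt w\,\delta^2\le C\sqrt{\epsilon\xi_0}$.

We now show that $H_S(\phi_j)\ge r^{D-s}/(2n)$ at every node of depth $s$. At the leaves this follows from Lemma 6. If it holds at the children of a node, apply (6) successively to $S^0\supset S^1\supset\dots\supset S^B$. This gives

$$H_S(\phi_j)\ge\frac{r^{D-s}}{2n}\,\epsilon(1-2\epsilon)\sum_{b=1}^Br^{-b}\ge\frac{r^{D-s}}{2n}\cdot\frac{(1-2\epsilon)(1-\epsilon)}{1-3\epsilon}\ge\frac{r^{D-s}}{2n}.$$

At the root we obtain $R(F)\ge r^D/(2n)$, and $D\log r=(1-O(\epsilon))\,m\sqrt{\lambda/n}$. ∎

In the second construction, the driving vectors act through a large set of intermediate ones. Inequality (7) lets us choose which intermediate vectors take part.

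PROPOSITION 2. *If $n^{7/10}\le m\le n$, then with high probability $\log R(F)\ge c\,m^3/n^2-\log2n$.*

PROOF. Discarding vectors cannot increase $R(F)$. So we may assume that $m/n$ is below a small absolute constant, and hence that $\delta\le\frac12$ and $12\delta^3\le m/(1200n)$. Put

$$w=\lceil(4800n/m)^2\rceil,\qquad D=\lfloor m/(3w)\rfloor .$$

Let $L_0\supset W$ consist of the first $\lceil m/2\rceil$ indices. Fix disjoint sets $T_1,\dots,T_D$, each of $w$ further indices, and put $L_d=L_0\cup T_1\cup\dots\cup T_d$. We show that for $1\le d<D$ and $j\in T_{d+1}$,

$$H_{L_d}(\phi_j)\ge2\min_{i\in T_d}H_{L_{d-1}}(\phi_i). \tag{10}$$

With Lemma 6, this gives $R(F)\ge2^{D-1}/(2n)$, as required.

Write $T=T_d$ and $f=\sum_{i\in T}\phi_i$, so that $\|f\|^2\ge w/2$. Condition on the vectors outside $L_0$. Each $k\in L_0$ independently satisfies both

$$|\phi_k\cdot f|\ge\frac{\|f\|}{10\sqrt n}\qquad\text{and}\qquad|\phi_k\cdot\phi_j|\ge\frac1{10\sqrt n}$$

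with probability at least $\frac34$. At least half of them do so, except with probability $e^{-cm}$. Thus with high probability, for all $d$ and $j$,

$$\sum_{k\in L_0}|\phi_k\cdot f|\,|\phi_k\cdot\phi_j|\ge\frac{m\sqrt w}{600n}. \tag{11}$$

For $U\subset L_0$ put $u_U=(I-P_T)(I-P_U)\phi_j$. Two applications of (7) give $H_{L_d}(\phi_j)\ge H_{L_d}(u_U)$. The coefficients of $P_{L_d}u_U$ with indices in $T$ form the vector

$$v(U)=v(\varnothing)+G_T^{-1}E_{TU}G_U^{-1}E_{Uj}.$$

Its second term differs from $E_{TU}E_{Uj}$ by at most $6\delta^3$ in norm. The sum of the coordinates of $E_{TU}E_{Uj}$ is $\sum_{k\in U}(\phi_k\cdot f)(\phi_k\cdot\phi_j)$.

Split $L_0$ into $U_+$ and $U_-$ according to the sign of these products. By (11), the sum of the coordinates of $v(U_+)-v(U_-)$ is at least

$$\sqrt w\Big(\frac m{600n}-12\delta^3\Big)\ge4 .$$

So $\sum_{i\in T}|v_i(U)|\ge2$ for $U=U_+$ or $U=U_-$. Applying (6) to this $u_U$, with $S=L_d$ and $L=L_{d-1}$, proves (10). ∎

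**6. The size of the bound.** It remains to estimate the quantities in Lemma 2 and to put the two halves together.

THEOREM 1. *Let $\phi_1,\dots,\phi_m$ be independent and uniform on the unit sphere of $\mathbb R^n$, where $\sqrt n\le m\le n$. Let $F=\{\pm\phi_1,\dots,\pm\phi_m\}$ and*

$$\Psi=\log n+m\sqrt{\frac{\log(em^2/n)}n}+\frac{m^3}{n^2}.$$

*There are absolute constants $c,C>0$ such that the following hold with probability tending to one as $n\to\infty$.*

(i) *If $m\le n/\log^4n$, then $c\Psi\le\log R(F)\le\log M(F)\le C\Psi$.*

(ii) *Throughout the range, $c\Psi\le\log R(F)\le\log M(F)\le C(\log n+m^2/n)$. In particular, both logarithms have the order of $n$ if $m/n$ is bounded away from zero.*

(iii) *If $\sqrt n\log n\le m\le n^{3/4}$, then both logarithms equal*

$$(1+o(1))\,m\sqrt{\frac{\log(m^2/n)}n}.$$

PROOF. *The lower bound $c\Psi$.* Let $y$ have the largest norm among the points reachable from $0$. For each $i$, one of the steps $\pm\phi_i$ is allowed at $y$, and it changes $\|y\|^2$ by $1-2|\phi_i\cdot y|$. Hence $|\phi_i\cdot y|\ge\frac12$ for all $i$, so $(1+\delta)\|y\|^2\ge m/4$. For large $n$ this gives

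$$\log R(F)\ge\tfrac15\log n. \tag{12}$$

That is enough if $m\le\sqrt{n\log n}$. For larger $m$ we have $\lambda\to\infty$. Use Proposition 1 with $\theta=\frac12$ if $m^2\le\xi_0n^{3/2}\lambda^{1/2}$, and Proposition 2 otherwise. In both cases,

$$\log R(F)\ge c\big(m\sqrt{\lambda/n}+m^3/n^2\big)-\log2n .$$

A suitable average of this and (12) gives $\log R(F)\ge c\Psi$.

By (2), it suffices to prove the upper bounds for $\Lambda(F)$.

*The upper bound in* (i). We first estimate $\beta$. Given the sets $C_i$, arrange the $m$ rows and $m$ columns in a single list, so that $j\in C_i$ exactly when column $j$ precedes row $i$. Assign each retained entry to the smallest dyadic interval of positions containing its row and its column.

The entries assigned to an interval of length $2^l$ form a submatrix of $E$, with the columns of the left half and the rows of the right half. Different intervals of the same length share no rows or columns. By (3),

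$$\beta\le\sum_{l=1}^{\lceil\log_22m\rceil}\delta_{\min(2^l,m)}\le C\sqrt{m/n}.$$

If $m\le n/\log^4n$, then $\gamma\to0$ and $\gamma^2\le C(m/n)\log^2n\le C\sqrt{m/n}$. Consequently

$$\eta\le C\sqrt{m/n}. \tag{13}$$

Also, for $w<m$,

$$\mu(w)\le\sqrt w\,\delta_{w+1}\le Cw\sqrt{\log(em/w)/n},$$

and the last expression increases with $w$. Take $w=\lfloor\epsilon\min(\sqrt{n/\lambda},\,n^2/m^2)\rfloor$, which tends to infinity. Then

$$\mu(w)\le C\epsilon\sqrt{2+\log(1/\epsilon)},\qquad \sqrt w\,\delta\eta\le C\sqrt\epsilon .$$

For a small absolute $\epsilon$, Lemma 2 applies with $\zeta=\frac14$ and $\kappa\le\frac12$. It gives $\Lambda(F)\le8\sqrt w\,2^{\lceil m/w\rceil}\le e^{C\Psi}$.

*The upper bound in* (ii). In Lemma 1, $\Delta=\prod_{k=1}^{m-1}s_k$, where $s_k$ is the distance from $\phi_{k+1}$ to the span of its predecessors. The $s_k^2$ are independent beta variables with parameters $(n-k)/2$ and $k/2$. For $m\le n/2$,

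$$\mathbb E\,\Delta^{-2}=\prod_{k=1}^{m-1}\frac{n-2}{n-k-2}\le e^{Cm^2/n}.$$

For $m>n/2$ we use $\mathbb E\,s_k^{-1/2}\le C(n/(n-k))^{1/4}$, which gives $\mathbb E\,\Delta^{-1/2}\le C^n$. Markov's inequality and Lemma 1 finish both cases.

*Proof of* (iii). Here $\lambda\to\infty$, $m^2=o(n^{3/2}\lambda^{1/2})$ and $\log n=o(m\sqrt{\lambda/n})$. The lower bound is therefore Proposition 1.

For the upper bound, fix a small $\epsilon>0$ and take $w=\lceil\epsilon\sqrt{n/\lambda}\,\rceil$. Given $\phi_j$, the products $g_i\cdot\phi_j$, $i\ne j$, are independent standard normal variables. If $g$ denotes one of them, the sum of the $w$ largest absolute values has mean at most

$$w\sqrt\lambda+m\,\mathbb E(|g|-\sqrt\lambda)_+\le w\sqrt\lambda+\frac{me^{-\lambda/2}}\lambda=(\epsilon+o(1))\sqrt n .$$

That sum is a $\sqrt w$-Lipschitz function of the variables. By Gaussian concentration, it exceeds its mean by more than $2\sqrt{w\log n}=o(\sqrt n)$ with probability at most $n^{-2}$. Thus $\mu(w)\le\epsilon+o(1)$ with high probability.

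By (13), both $\eta$ and $\sqrt w\,\delta\eta$ tend to zero. So Lemma 2 applies with $\zeta=\epsilon^2$ and $\kappa\le\epsilon+2\epsilon^2$, and gives

$$\log\Lambda(F)\le(1+O(\epsilon))\,m\sqrt{\lambda/n}+O(\log n).$$

Since $\epsilon$ is arbitrary, the proof is complete. ∎

**7. Concluding remarks.** The conclusion that $\log R(F)$ and $\log M(F)$ have the order of $n$ extends to $n\le m\le Kn$ for any fixed $K$. For the lower bound, discard vectors. For the upper bound, apply the moment estimate in the proof of (ii) to each of the at most $2^m$ bases in Lemma 1.

Theorem 1 also measures the longest path of Kaczmarz's method. Let $Q_t$ be the linear part of the $t$th letter $\pi_{i_t,\sigma_t}$ of a word of length $T$, and let $y$ be the image of $0$. For a unit vector $u$, put $u_t=Q_{t+1}\cdots Q_Tu$. Then

$$u\cdot y=\sum_t\sigma_t\,\phi_{i_t}\cdot u_t,\qquad |\phi_{i_t}\cdot u_t|=\|u_t-u_{t-1}\| .$$

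Hence $\Lambda(F)$ is the supremum of the lengths of the paths traced by a unit vector under successive projections onto the hyperplanes $\phi_i^\perp$. Such lengths were shown to be bounded by Güntürk and Thao [6]. By (2) and the proof above, all the estimates of Theorem 1 hold for $\Lambda(F)$.

The first change of behavior, near $m=\sqrt n$, occurs where the matrix $(|E_{ij}|)$ ceases to be a contraction. That matrix also governs the convergence of relaxation with delayed information, by the theorem of Chazan and Miranker [3]. The second change, near $m=n^{3/4}$, occurs where the action through intermediate vectors in Proposition 2 overtakes the direct action in Proposition 1.

Two cases remain open. For $n/\log^4n<m=o(n)$, our bounds on $\log M$ differ by a factor of order $n/m$, and we do not know the true order. Nor have we treated systems in which each random vector occurs with only one sign; these become insoluble only near $m=2n$, and the chains of §5 use both signs.

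## BIBLIOGRAPHY

1. E. Amaldi and R. Hauser, *Boundedness theorems for the relaxation method*, Math. Oper. Res. **30** (2005), 939–955.

2. H. D. Block and S. A. Levin, *On the boundedness of an iterative procedure for solving a system of linear inequalities*, Proc. Amer. Math. Soc. **26** (1970), 229–235.

3. D. Chazan and W. Miranker, *Chaotic relaxation*, Linear Algebra Appl. **2** (1969), 199–222.

4. W. Czerwiński, D. Dadush, E. Ergen, A. Ghosh, S. Lasota and Ł. Orlikowski, *Greedy vector balancing*, arXiv:2606.17991, 2026.

5. K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, 317–366.

6. C. S. Güntürk and N. T. Thao, *Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements*, arXiv preprint, 2019.

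7. T. Harks, *Polyhedral invariance and quantitative bounds for robust greedy dynamics*, arXiv:2609.18342, 2026.

8. M. Minsky and S. Papert, *Perceptrons*, M.I.T. Press, Cambridge, Mass., 1969.

9. P. Oswald, *On the convergence rate of SOR: a worst case estimate*, Computing **52** (1994), 245–255.
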